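\documentclass[letterpaper,11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Childcare Waitlists Without the Exponential-Wait Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A childcare center that fills vacancies from a waitlist loses time on families who no longer need care. Zhong, Li, and Veeraraghavan (2026) model this loss with Poisson requests, exponential offer and enrollment times, a random order of contact, and an acceptance probability that decays exponentially with the wait. They characterize average acceptance by a fixed point, but they assume both the distribution of the wait and a formula for its mean. We analyze the same model without either assumption. The waitlist is stable exactly when requests arrive more slowly than the slots could resolve offers. In every stable classroom, the true acceptance probability and the true mean wait satisfy the fixed-point relation up to an error of order $\theta/\lambda$, the ratio of the decay rate to the request rate. The fixed point itself is accurate to order $\sqrt{\theta/\lambda}$. The constants are explicit and depend on neither the number of slots nor the request rate.

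We also find the leading error in two regimes. In oversubscribed classrooms at a fixed load, as the classroom grows or the decay slows, the wait becomes exponential and the fixed point understates acceptance by an explicit multiple of $\theta/\lambda$. In a classroom of fixed size near critical load, as the decay slows, a Gaussian formula replaces the fixed point and shows that the square-root rate cannot be improved.
\end{abstract}

\section{Introduction}\label{sec:intro}

Childcare centers often have long waitlists and empty slots at once. \citet{zlv2026} explain this through \emph{phantom listings}, which are names of families who have made other arrangements. A center discovers a phantom only by making an offer, and the slot stays vacant until the family replies. Long waits create phantoms, and phantoms in turn change how quickly the list moves.

The quantity that summarizes this feedback is the long-run fraction $\alpha$ of offers that are accepted. It determines enrollment, utilization, and the number of wasted offers. Suppose a family contacted after waiting $w$ accepts with probability $p_0e^{-\theta w}$. Theorem~1 of \citet{zlv2026} identifies the average acceptance probability as the unique solution $\alpha^*$ of
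\begin{equation}\label{eq:fp}
  a=\frac{p_0}{1+\theta\,\widehat{\W}(a)},
  \qquad
  \widehat{\W}(a):=\frac{1}{(\mu_{\mathrm{eff}}(a)-\lambda)^+},
  \qquad
  \mu_{\mathrm{eff}}(a):=\frac{K\gamma\delta}{a\gamma+\delta}.
\end{equation}
Here $K$ is the number of slots, $\lambda$ the request rate, $\gamma$ the rate at which an offer is resolved, and $\delta$ the rate at which an enrolled child leaves.

That theorem rests on a stated modeling assumption: the wait is exponential with mean $\widehat{\W}(\alpha)$. However, the arrival, offer, and enrollment processes already determine the law of the wait, and the assumption is not derived from them. It is therefore unclear how well $\alpha^*$ describes the enrollment process. We remove the assumption and answer this question for the underlying Markov chain.

\subsection{Main Findings}

Our first finding holds for every stable classroom, and stability is equivalent to $\lambda<K\gamma$ (Lemma~\ref{lem:stable}). If $\W$ is the true mean wait, then $\alpha$ differs from $p_0/(1+\theta\W)$ by at most a constant times $\theta/\lambda$. It differs from $\alpha^*$ by at most a constant times $\sqrt{\theta/\lambda}$, and by order $\theta/\lambda$ away from critical load (Theorem~\ref{thm:main}). The constants are explicit functions of $p_0$, $\delta/\gamma$, and $\theta/\delta$.

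The second finding concerns oversubscribed classrooms. Fix the load, $p_0$, and $\delta/\gamma$, and let $\theta/\lambda\to0$ with $\theta/\delta$ bounded. Then one half of the assumption becomes a theorem: the wait is asymptotically exponential. The other half fails, since $\widehat{\W}(\alpha)/\W\to\infty$. As a result, $\alpha^*$ understates $\alpha$ by an explicit multiple of $\theta/\lambda$, and a simple capacity formula is more accurate (Theorem~\ref{thm:over}).

The third finding concerns a classroom of fixed size near critical load, as $\theta\to0$. There the shortfall in acceptance is given by an inverse Mills ratio (Proposition~\ref{prop:critical}). This shows that the square-root rate in Theorem~\ref{thm:main} is optimal.

\subsection{Related Literature}

\noindent\textbf{Phantom Listings and Ticket Queues.}
The model and the fixed point~\eqref{eq:fp} are due to \citet{zlv2026}, the closest earlier work. Unobserved abandonment also arises in ticket queues. \citet{jennings2016} prove a heavy-traffic limit for a single-server, first-come-first-served ticket queue in which abandoned tickets are cleared instantly. \citet{hanukov2021} allow a positive calling time for customers who balk after taking a ticket. Here the calling time is positive, interest is lost during the wait, and many slots draw from the list at random.

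\medskip
\noindent\textbf{Delay-Dependent Service and Random Order.}
The time for which a family holds a slot depends on its own wait. \citet{dauria2021} solve a first-come-first-served multi-server queue in which the service rate changes at a delay threshold. \citet{perry2026} obtain a many-server diffusion limit when service and patience times are dependent. For random order of service, the observation that a slowly varying queue produces conditionally exponential waits goes back to \citet{kingman1962ros}. \citet{loeser2025} proves diffusion limits for random-order queues in which impatient customers leave. In our setting they stay and consume capacity.

\medskip
\noindent\textbf{Steady-State Bounds.}
Balancing the drift of the squared workload is a classical method \citep{kingman1962,eryilmaz2012}. Bounds that are uniform in the number of servers are known for i.i.d.\ service times \citep{goldberg2017,hong2025}. They do not apply here, because the composition of the list changes the service times. Our main technical step is an inequality that controls this dependence (Lemma~\ref{lem:key}). Theorem~\ref{thm:over}(iii) and Proposition~\ref{prop:critical} adapt the transform method of \citet{hurtado2020}, which \citet{jhunjhunwala2022} developed for queues with abandonment. Truncated normal limits for such queues appear there and in \citet{ward2003}.

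\section{A Markov Model of Childcare Enrollment}\label{sec:model}

We keep the primitives of \citet{zlv2026} and make no assumption about the wait. Throughout, $K\ge1$, $p_0\in(0,1]$, and $\lambda,\gamma,\delta,\theta>0$.

\subsection{Slots, Requests, and Offers}

\paragraph{Primitives.}
Requests form a Poisson process of rate $\lambda$. A vacant slot without an outstanding offer is offered at once to a uniformly chosen listed family, which then leaves the list. If the list is empty, the slot waits for the next request. An offer is resolved after an exponential time of rate $\gamma$. A family contacted after waiting $w$ accepts with probability $p_0e^{-\theta w}$, and in that case occupies the slot for an exponential time of rate $\delta$.

\paragraph{State.}
Give each family an independent exponential clock of rate $\theta$, started on arrival. A listed family is \emph{fresh} until its clock rings and \emph{lapsed} afterwards. When contacted, a fresh family is active with probability $p_0$, and a lapsed family is phantom. A family's clock affects no one else before that family is contacted, so it is independent of the family's wait. This construction therefore reproduces the acceptance rule.

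With the notation of Table~\ref{tab:notation}, $(F,L,V_a,V_p,Z)$ is a continuous-time Markov chain, and $QI=0$ always. The empty state can be reached from every state. We restrict the chain to the states reachable from it, which makes the chain irreducible.

\begin{table}[ht]
\centering
\caption{State variables and derived parameters.}\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Notation & Meaning\\
\midrule
$F$, $L$, $Q=F+L$ & Fresh, lapsed, and all listed families\\
$V_a$, $V_p$ & Outstanding offers to active and to phantom families\\
$Z$ & Occupied slots\\
$I=K-V_a-V_p-Z$ & Idle slots, that is, vacant slots without an offer\\
$R=\delta Z+\gamma V_p$ & Rate at which slots are released for a new offer\\
\midrule
$b=\delta/\gamma$ & Mean offer time divided by mean enrollment time\\
$\ab=K\delta/\lambda-b$ & Acceptance probability that would leave no slot idle\\
$\sigma=b^2+bp_0+p_0$ & Variability parameter\\
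\bottomrule
\end{tabular}
\end{table}

\subsection{Stability and Slot Accounting}

\begin{lemma}[Stability]\label{lem:stable}
The chain is positive recurrent if and only if $\lambda<K\gamma$, equivalently $\ab>0$. In that case $Q$ has finite steady-state moments of all orders. If $\lambda\ge K\gamma$, the fraction of resolved offers that are accepted tends to zero almost surely.
\end{lemma}

When $\lambda\ge K\gamma$, equation~\eqref{eq:fp} gives $\alpha^*=0$, so the fixed point is exact. From now on $\lambda<K\gamma$, and expectations are taken in steady state. Let $w$ be a typical family's wait until contact, and let $\W:=\E w$. Little's law gives $\E Q=\lambda\W$.

\begin{lemma}[Slot Accounting]\label{lem:account}
We have $\alpha=p_0\E[e^{-\theta w}]$ and
\begin{equation}\label{eq:account}
  \theta p_0\,\E F=\lambda(p_0-\alpha),\qquad \delta\,\E I=\lambda(\ab-\alpha).
\end{equation}
In particular, $0<\alpha<\min\{p_0,\ab\}$.
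\end{lemma}

Acceptance thus has two ceilings. Demand imposes $p_0$, and the distance to it measures the families lost while waiting. Capacity imposes $\ab$, and the distance to it measures idle slots. We call the classroom \emph{oversubscribed} if $p_0>\ab$ and \emph{critically loaded} if $p_0=\ab$. Slot utilization equals $\lambda\alpha/(K\delta)$, so every bound on $\alpha$ is also a bound on utilization.

The fixed point can be written in the same terms. Since
\begin{equation}\label{eq:mueff}
  \mu_{\mathrm{eff}}(a)-\lambda=\frac{\lambda(\ab-a)}{a+b},
\end{equation}
equation~\eqref{eq:fp} says that $\alpha^*$ is the unique root in $(0,\min\{p_0,\ab\})$ of
\begin{equation}\label{eq:quad}
  (p_0-\alpha^*)(\ab-\alpha^*)=\frac{\theta}{\lambda}\,\alpha^*(\alpha^*+b).
\end{equation}

\section{The Acceptance Probability in Steady State}\label{sec:main}

Our main result shows that the true acceptance probability obeys counterparts of both~\eqref{eq:quad} and~\eqref{eq:fp}. Define
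\[
  \kappa_1:=1+p_0+\frac{\delta}{\gamma}+\frac{11\theta}{\gamma}+\frac{3p_0\theta}{\delta},
  \qquad
  \kappa_2:=22\Bigl(1+\frac{\theta}{\delta}\Bigr)+2\Bigl(\frac{\delta}{\gamma}+\frac{\gamma}{\delta}\Bigr).
\]
Neither constant involves $K$ or $\lambda$.

\begin{theorem}\label{thm:main}
Suppose $\lambda<K\gamma$, and let $\varepsilon:=\kappa_1p_0\theta/\lambda$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Acceptance is close to one of its ceilings.}
\[
  0<(p_0-\alpha)(\ab-\alpha)\le\varepsilon .
\]
\item \textbf{The true mean wait nearly satisfies the fixed-point relation.}
\[
  \Bigl|\,\alpha-\frac{p_0}{1+\theta\W}\,\Bigr|\le\kappa_2\,\frac{\theta}{\lambda}.
\]
\item \textbf{The fixed point has a guaranteed accuracy.} With the convention $\varepsilon/0=\infty$,
\[
  |\alpha-\alpha^*|\le\min\Bigl\{\sqrt{\varepsilon},\ \frac{\varepsilon}{|p_0-\ab|}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

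The ratio $\lambda/\theta$ is the mean number of requests that arrive while one family's interest lasts. It is large in a big center, and also in a small center with patient families. Theorem~\ref{thm:main} covers both cases at every stable load.

The difficulty is to rule out large cycles. A center might alternate between a long list, on which most families lapse, and an empty list, reached by clearing those families quickly. It would then lose demand in one phase and capacity in the other, contrary to part~(i). In the workload balance, such cycles appear as a positive covariance between the release rate $R$ and the number $F$ of fresh families. This covariance equals $\frac12\E[\lambda L-\theta FQ]$ up to an error of at most $\lambda$, and the next lemma bounds it.

\begin{lemma}[List Composition]\label{lem:key}
If $\lambda<K\gamma$, then $\E[\lambda L-\theta FQ]\le20\lambda+5\theta\,\E Q$.
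\end{lemma}

In an oversubscribed classroom, each of the two terms on the left has order $\lambda^2/\theta$, whereas the right side has order $\lambda$. The proof exploits the random order of contact. Removing a random name does not raise, on average, the chance that the next $k$ names drawn are all lapsed. A test function built from these chances can therefore be controlled without knowing how quickly slots are released.

\paragraph{Numerical Illustration.}
The calibration of \citet{zlv2026} has $K=10$, $\lambda=4.85$, $\delta=1/12$, $\gamma=4$, $p_0=0.38$, and $\theta=0.075$. Hence $\ab\approx0.15099$ and $\kappa_1\approx2.63$. Table~\ref{tab:num} evaluates Theorem~\ref{thm:main}(i) when $K$ and $\lambda$ are scaled together. The guaranteed interval is wide for ten slots, and its width is of order $1/K$ for large $K$.

\begin{table}[ht]
\centering
\caption{Guaranteed range of $\alpha$ when $\lambda=0.485K$.}\label{tab:num}
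\small
\begin{tabular}{@{}rccc@{}}
\toprule
$K$ & Lower bound & Upper bound $\ab$ & Fixed point $\alpha^*$\\
\midrule
10 & 0.0964 & 0.15099 & 0.14929\\
100 & 0.1444 & 0.15099 & 0.15081\\
1000 & 0.1503 & 0.15099 & 0.15097\\
\bottomrule
\end{tabular}
\end{table}

\section{The Error of the Fixed Point}\label{sec:sharp}

\subsection{Oversubscribed Classrooms}

We first consider classrooms with more initial demand than they can serve, as in the calibration above.

\begin{theorem}\label{thm:over}
Fix $p_0$, $b$, and $\ab$ with $0<\ab<p_0$, and let $\Delta:=p_0-\ab$. Consider a sequence of classrooms with these values along which $\theta/\lambda\to0$ and $\theta/\delta$ is bounded.
\begin{enumerate}[label=(\roman*)]
\item \textbf{The wait becomes exponential.} We have $\theta\W\to p_0/\ab-1$, and $w/\W$ converges in distribution to an exponential variable of mean one.
\item \textbf{The fixed point understates acceptance.} We have
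\[
  \ab-\alpha=o\Bigl(\frac{\theta}{\lambda}\Bigr),
  \qquad
  \alpha-\alpha^*\sim\frac{\ab(\ab+b)}{\Delta}\cdot\frac{\theta}{\lambda},
  \qquad
  \frac{\widehat{\W}(\alpha)}{\W}\to\infty .
\]
\item \textbf{With patient families, $\ab$ is exponentially accurate.} Every classroom with these values of $p_0$, $b$, $\ab$ and with $\theta/\delta\le\Delta/(8(1+b)(\ab+b))$ satisfies
\[
  0<\ab-\alpha\le(\ab+b)\exp\Bigl(-\frac{\Delta^2}{8\sigma}\cdot\frac{\lambda}{\theta}\Bigr).
\]
\end{enumerate}
\end{theorem}

The formula for $\widehat{\W}$ ties the length of the wait to spare capacity. In an oversubscribed classroom, the list is instead held in place by lapsing: it grows until the share of active families falls to $\ab$. The fixed point has to leave spare capacity of relative order $\theta/\lambda$ in order to produce a wait of the right size. This explains the bias in part~(ii). Its predicted wait is still correct to first order, since $\theta\widehat{\W}(\alpha^*)=p_0/\alpha^*-1\to p_0/\ab-1$.

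The theorem also compares two formulas of \citet{zlv2026}. Their Theorem~2, which uses flow balance to study waitlist verification, gives the acceptance probability $\ab$ when no verification takes place. Their Theorem~1 gives $\alpha^*<\ab$ for the same classroom. In the regime of Theorem~\ref{thm:over}, $\ab$ is the more accurate value.

\subsection{Classrooms Near Critical Load}

Near critical load, both ceilings matter. Let $h(z):=\varphi(z)/\Phi(z)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function, and put
\[
  \eta:=\sqrt{\frac{p_0\sigma}{b+p_0}\cdot\frac{\theta}{\lambda}} .
\]

\begin{proposition}[Critical Load]\label{prop:critical}
Fix $K$, $\gamma$, $\delta$, and $p_0$. Let $\theta\to0$ and $\lambda\to K\delta/(b+p_0)$ in such a way that $(p_0-\ab)/\eta\to z\in\mathbb{R}$. Then
\[
  \frac{\ab-\alpha}{\eta}\to h(z),\qquad \frac{p_0-\alpha}{\eta}\to z+h(z).
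\]
\end{proposition}

When $p_0=\ab$, the proposition and~\eqref{eq:quad} give
\[
  p_0-\alpha\sim\sqrt{\frac{2p_0\sigma}{\pi(b+p_0)}\cdot\frac{\theta}{\lambda}},
  \qquad
  p_0-\alpha^*\sim\sqrt{p_0(b+p_0)\,\frac{\theta}{\lambda}} .
\]
Unless $2\sigma=\pi(b+p_0)^2$, the error $|\alpha-\alpha^*|$ therefore has exact order $\sqrt{\theta/\lambda}$. Together with Theorem~\ref{thm:over}(ii), this shows that both rates in Theorem~\ref{thm:main}(iii) are attained.

The proposition also limits the constant in Theorem~\ref{thm:main}(i). Since $h(z)(z+h(z))\to1$ as $z\to-\infty$, no constant below $b+p_0/(b+p_0)$ can replace $\kappa_1$ for all small $\theta$. At the calibrated values of $b$ and $p_0$, this lower limit is about $0.97$, while $\kappa_1$ tends to about $1.40$ as $\theta\to0$.

\section{Concluding Remarks}

The fixed point of \citet{zlv2026} can be justified without their waiting-time assumption, as an approximation with an explicit error in every stable classroom. In oversubscribed classrooms, in the limit of Theorem~\ref{thm:over}, utilization approaches $1-\lambda/(K\gamma)$. Nearly every vacancy is then a slot awaiting a reply, so additional requests lower utilization.

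Several questions remain open. We have not treated verification at a positive frequency or mixed-age classrooms. Verification removes phantom families selectively, so Lemma~\ref{lem:key} would need a new test function. We do not claim that $\kappa_2$, or the terms of $\kappa_1$ that contain $\theta$, are optimal. Finally, Proposition~\ref{prop:critical} holds $K$ fixed. For a growing classroom at critical load, Theorem~\ref{thm:main} bounds the error but does not identify its leading term.

\appendix

\section{Proofs from Section~\ref{sec:model}}

Throughout the appendix, write
\[
  p:=p_0,\qquad n:=\lambda/\theta,\qquad X:=Q-I,\qquad f:=F/Q .
\]
Ratios with denominator $Q$ are zero when $Q=0$. Note that $\delta K=\lambda(\ab+b)$ and $R\le K\max\{\gamma,\delta\}$. Let $\G$ be the generator. Its transitions are requests (rate $\lambda$), lapses (rate $\theta F$), acceptances (rate $\gamma V_a$), and releases (rate $R$). A release is a departure or a declined offer, and it triggers a contact if $Q>0$.

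The expected remaining slot time of the families present, multiplied by $\delta$ and computed as if no one else lapsed, is
\begin{equation}\label{eq:Y}
\begin{aligned}
  Y&:=(b+p)F+bL+(1+b)V_a+bV_p+Z\\
   &\phantom{:}=bQ+pF-(1+b)I-R/\gamma+(1+b)K .
\end{aligned}
\end{equation}
A request adds $b+p$ to $Y$. A lapse subtracts $p$, the resolution of an offer subtracts $b$, and a departure subtracts $1$. In addition, contacting a fresh family adds an independent centered Bernoulli$(p)$ variable. Hence
\begin{equation}\label{eq:GY}
  \G Y=\lambda(b+p)-\theta pF-\delta(K-I)=\lambda(p-\ab)-\theta pF+\delta I .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stable}}

Each family causes at most four transitions, so the chain is nonexplosive.

\textbf{Case 1:} $\lambda<K\gamma$. Let $a:=\frac12\min\{p,\ab\}$ and $Y':=Y-(p-a)F$, so that $Y'\ge bQ$. When $Q>0$ we have $\G F=\lambda-\theta F-Rf$, and therefore
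\[
  \G Y'=-\lambda(\ab-a)-\theta aF+(p-a)RF/Q .
\]
Since $R$ is bounded, $\G Y'\le-c(1+F)$ for some $c>0$ and all large $Q$. The jumps of $Y'$ are bounded, and the total jump rate is $O(1+F)$. For small $t>0$, Taylor's formula thus gives $\G e^{tY'}\le-\frac12ct\,e^{tY'}$ outside a finite set.

We apply the Foster--Lyapunov criterion \citep{meyn1993}: if an irreducible nonexplosive chain has a function $V\ge1$ with $\G V$ finite everywhere and $\G V\le-c'V$ outside a finite set, where $c'>0$, then it is positive recurrent and $\E V<\infty$. It follows that $Q$ has an exponential moment. In particular,
\begin{equation}\label{eq:bar}
  \E[\G g]=0\quad\text{for every function $g$ of polynomial growth.}
\end{equation}

\textbf{Case 2:} $\lambda\ge K\gamma$. The count $Q+V_a+V_p$ rises by one at rate $\lambda$ and falls by one at rate $\gamma(V_a+V_p)$. Under a stationary law, summing the flows across its levels would give $\lambda=\gamma\E[V_a+V_p]$. The right side is below $K\gamma$, because the empty state would have positive mass. So the chain is not positive recurrent.

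Consequently, for each $m$, the fraction of time spent in $\{Q\le m\}$ tends to zero almost surely. Also, $F$ is at most the number of families whose clocks have not rung. That number is an M/M/$\infty$ process with time average $n$. The time average of $f$ thus has upper limit at most $n/m$ for every $m$, so it tends to zero.

Offers to active families begin with intensity at most $\lambda\ind{Q=0}+Rf$. By the strong law for counting processes with bounded intensity, there are $o(t)$ of them by time $t$. The time averages of $Z$ and $I$ then vanish, so offers are resolved at long-run rate $K\gamma$. The accepted fraction tends to zero. \qed

\subsection{Proof of Lemma~\ref{lem:account}}

Every family is contacted exactly once. Let $\beta$ be the long-run fraction that are fresh at contact, so that $\alpha=p\beta$. Since a family's clock is independent of its wait, $\beta=\E[e^{-\theta w}]$. Listed families lapse at mean rate $\theta\E F$, so $\theta\E F=\lambda(1-\beta)$. This is the first identity in~\eqref{eq:account}. Taking expectations in~\eqref{eq:GY} gives the second. Finally, $\E F$ and $\E I$ are positive by irreducibility, and $\beta>0$ because $w$ is finite. \qed

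\section{Proofs from Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:key}}

We construct a function $\Psi(F,L)$ of polynomial growth such that, in every state,
\begin{equation}\label{eq:psi}
  \G\Psi+\lambda L-\theta FQ\le20\lambda+5\theta Q .
\end{equation}
The lemma then follows from~\eqref{eq:bar}.

For $1\le k\le L$, let
\[
  P_k(F,L):=\binom{L}{k}\Big/\binom{Q}{k}=\binom{Q-k}{F}\Big/\binom{Q}{F},
\]
and let $P_k:=0$ for $k>L$. This is the probability that $k$ draws without replacement all yield lapsed families. Define
\[
  \Psi_1:=n^2\sum_{k\ge3}\frac{k-2}{k}P_k,
  \qquad
  \Psi_2:=\frac{3nL(L-1)}{F+1},
  \qquad
  \Psi:=\min\{\Psi_1,\Psi_2\}.
\]

\noindent\emph{Contacts.} Remove one listed family uniformly at random. By exchangeability, the mean of $P_k$ afterwards is $P_k$ if $Q>k$, and it is zero otherwise. So $\Psi_1$ does not increase in mean. The mean of $L(L-1)/(F+1)$ afterwards is at most
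\[
  \frac{L(L-1)}{Q}+\frac{L(L-1)(L-2)}{Q(F+1)}=\frac{Q-1}{Q}\cdot\frac{L(L-1)}{F+1}.
\]
Hence $\Psi_2$, and therefore $\Psi$, do not increase in mean either. Thus $\G\Psi\le\theta\A\Psi$, where
\[
  \A g:=n\bigl[g(F+1,L)-g(F,L)\bigr]+F\bigl[g(F-1,L+1)-g(F,L)\bigr]
\]
and the second term is absent when $F=0$. The inequality also holds when $I>0$, because $\Psi(1,0)=\Psi(0,0)=0$. It remains to prove
\begin{equation}\label{eq:Apsi}
  \A\Psi+nL-FQ\le20n+5Q .
\end{equation}
Observe that $\A\Psi\le\A\Psi_i$ at any point where $\Psi=\Psi_i$.

\textbf{Case 1:} $L\le2$. Here $\Psi=0$, and only a lapse at $L=2$ can change it. That lapse contributes at most $F\,\Psi_2(F-1,3)=18n$ when $F\ge1$. Since $nL\le2n$, \eqref{eq:Apsi} holds.

For $L\ge3$, we use the binomial sums
\[
  \sum_{k=j}^{L}\binom{Q-k}{F}=\binom{Q-j+1}{F+1},
  \qquad
  \sum_{k=j}^{L}(k-j+1)\binom{Q-k}{F}=\binom{Q-j+2}{F+2}.
\]
They give
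\begin{gather}
  \sum_{k\ge3}P_k=\frac{L(L-1)(L-2)}{Q(Q-1)(F+1)},
  \qquad
  \sum_{k\ge3}(k-2)P_k=\frac{L(L-1)(L-2)}{Q(F+1)(F+2)},\label{eq:sums}\\
  \sum_{k\ge3}(k-2)P_{k-1}(F-1,L)=\frac{L(L-1)}{F(F+1)}\qquad(F\ge1).\label{eq:sums2}
\end{gather}

\textbf{Case 2:} $L\ge3$ and $\Psi_2\le\Psi_1$. Since $\Psi_1\le n^2\sum_{k\ge3}P_k$, the first sum in~\eqref{eq:sums} implies
\begin{equation}\label{eq:region}
  n(L-2)\ge3Q(Q-1)\ge3Q(F+2).
\end{equation}
Direct calculation, followed by~\eqref{eq:region} and $Q\ge F+1$, gives
\[
  \A\Psi_2\le\frac{3nL}{F+1}\Bigl[Q+F+1-\frac{n(L-1)}{F+2}\Bigr]
  \le\frac{3nL}{F+1}\,(F+1-2Q)\le-3nL .
\]
So the left side of~\eqref{eq:Apsi} is negative.

\textbf{Case 3:} $L\ge3$ and $\Psi_1<\Psi_2$. For $k\ge3$, and with $F\ge1$ in the second identity,
\[
  P_k(F+1,L)-P_k(F,L)=-\frac{kP_k(F,L)}{Q+1},
  \qquad
  P_k(F-1,L+1)-P_k(F,L)=\frac{kP_{k-1}(F-1,L)}{Q}.
\]
Put $N:=(Q+1)(F+2)$ and
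\[
  t:=\frac{n(L-2)}{N},\qquad c_1:=\frac{L(L-1)}{(L-2)^2}\ge1,\qquad c_2:=\frac{N}{Q(F+1)}\in[1,8/3].
\]
By~\eqref{eq:sums} and~\eqref{eq:sums2},
\[
  \A\Psi_1=\frac{n^2L(L-1)}{Q(F+1)}\bigl(\ind{F\ge1}-t\bigr)\le c_1c_2Nt^2(1-t).
\]
Also $nL-FQ=2n+(t-1)N+(2Q+F+2)$ and $F+2\le Q$. The left side of~\eqref{eq:Apsi} is therefore at most
\[
  2n+3Q+N(1-t)(c_1c_2t^2-1).
\]
If $t\ge1$, the last term is nonpositive. If $t<1$, it is at most
\begin{align*}
  N(1-t)t^2(c_1c_2-1)
  &\le\tfrac14\,tN\bigl[c_2(c_1-1)+(c_2-1)\bigr]\\
  &\le\frac{c_2}{4}\Bigl[n\,\frac{3L-4}{L-2}+(Q+F+2)\Bigr]
  \le\tfrac23\,(5n+2Q).
\end{align*}
The total is at most $6n+5Q$. This proves~\eqref{eq:Apsi}. \qed

\subsection{Auxiliary Results}

Let $\beta:=\alpha/p$ and $\tau:=\Prob(I=0)$. The variable $X$ rises by one at rate $\lambda$ and falls by one at rate $R$. Balancing the flow across each level gives
\begin{equation}\label{eq:level}
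  \E[R\,g(X)]=\lambda\,\E[g(X+1)]
\end{equation}
for $g$ of polynomial growth. Since $Q=X^+$ and $I=X^-$,
\begin{equation}\label{eq:levels}
  \E R=\lambda,\qquad \E[RQ]=\lambda(\E Q+\tau),\qquad \E[RI]=\lambda(\E I-1+\tau).
\end{equation}
Families are drawn from the list at mean rate $\lambda\tau$. Lapsed families account for $\lambda(1-\beta)$ of this rate, and fresh families for $\E[Rf]=\lambda(\tau-1+\beta)\ge0$.

Define
\begin{gather*}
  C:=\Cov(F,Q),\qquad H:=\Cov(F,R),\qquad \omega:=\E Q/\E F\ge1,\qquad D:=F-Q/\omega,\\
  T:=\lambda(\beta\,\E Q-\E F),\qquad S:=\theta p\,\E F\,\E I+\delta\Var I\ge0 .
\end{gather*}

\begin{lemma}[Second Moments]\label{lem:moments}
If $\lambda<K\gamma$, then:
\begin{enumerate}[label=(\alph*)]
\item $\theta pbC+\delta\,\E I\,(b\E Q+p\E F)+(1+b)S\le\lambda(1+b)(b+p)+\theta pH/\gamma$;
\item $\theta\Var F+\E[RD^2/Q]\le\theta C/\omega+\lambda$;
\item $T-\theta C=\E[\lambda L-\theta FQ]$ and $0\le2H-(T-\theta C)\le2\lambda$;
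\item $\Var R/\gamma\le pT-pH+\delta\,\E I\,\E Q+S+\lambda$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} We apply~\eqref{eq:bar} to $Y^2$, $D^2$, $FQ$, and $XR$.

\emph{(a)} By the description after~\eqref{eq:Y}, the squared jumps of $Y$ accumulate at mean rate
\[
  \lambda\bigl[(b+p)^2+(1-\beta)p^2+b^2+\alpha+\beta p(1-p)\bigr]
  =2\lambda\bigl[b^2+bp+p^2+\alpha(1-p)\bigr]\le2\lambda\sigma .
\]
Hence~\eqref{eq:GY} gives $\Cov(Y,\theta pF-\delta I)\le\lambda\sigma$. Expand this covariance using the second line of~\eqref{eq:Y}, the identities $FI=QI=0$, and $\Cov(R,I)=-\lambda(1-\tau)$. It equals
\[
  \theta pbC+\theta p^2\Var F+\delta\,\E I\,(b\E Q+p\E F)+(1+b)S-\frac{\theta p}{\gamma}H-\lambda b(1-\tau).
\]
Drop the term in $\Var F$, and use $\sigma+b=(1+b)(b+p)$.

\emph{(b)} Let $c:=1/\omega$. Since $D=0$ when $Q=0$,
\[
  D\,\G D=D\bigl(\lambda(1-c)-\theta F\bigr)-RD^2/Q .
\]
As $\E D=0$, the mean of this expression is $-\theta(\Var F-cC)-\E[RD^2/Q]$. The squared jumps of $D$ come from families joining the list, lapses, fresh draws, and lapsed draws. Their mean rate is
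\[
  \lambda\bigl[\tau(1-c)^2+(1-\beta)+(\tau-1+\beta)(1-c)^2+(1-\beta)c^2\bigr]
  =2\lambda\bigl[\tau(1-c)^2+(1-\beta)c\bigr].
\]
This is at most $2\lambda$, which proves~(b).

\emph{(c)} The first identity follows from $\lambda-\theta\E F=\lambda\beta$. A draw changes $FQ$ by $-2F+f$ on average, so
\begin{equation}\label{eq:GFQ}
  \G(FQ)=\lambda L-\theta FQ-2(R-\lambda)F+\lambda\ind{I=0}+Rf .
\end{equation}
Each of the last two terms has mean in $[0,\lambda]$.

\emph{(d)} We have $\E[R\,\G X]=-\Var R$. Using $V_a=K-I-V_p-Z$,
\begin{equation}\label{eq:GR}
  \G R=\gamma\delta(K-I)-(\gamma+\delta)R+\gamma\bigl[\lambda(1-p)\ind{I>0}+R(1-pf)\ind{Q>0}\bigr].
\end{equation}
The bracket is the rate at which offers to phantom families begin. Therefore
\[
  X\,\G R/\gamma=Q(\delta K-bR)-pRF-I\bigl[\delta(K-I)-(1+b)R+\lambda(1-p)\bigr].
\]
By~\eqref{eq:levels}, \eqref{eq:account}, and $\delta K=\lambda(\ab+b)$, the first two terms have total mean
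\[
  \lambda\ab\,\E Q-\lambda b\tau-p\lambda\E F-pH=pT+\delta\,\E I\,\E Q-pH-\lambda b\tau ,
\]
and the last term has mean
\[
  \lambda(p-\ab)\E I+\delta\E[I^2]-\lambda(1+b)(1-\tau)=S-\lambda(1+b)(1-\tau).
\]

It remains to count the products of simultaneous jumps of $X$ and $R$. Releases lower $X$ by one. They lower $R$ by $\delta$ at mean rate $\lambda\alpha$, and by $\gamma$ at mean rate $\lambda(1-\alpha)$. A new phantom offer raises $R$ by $\gamma$. It accompanies a request at mean rate $d:=\lambda(1-p)(1-\tau)$, and a release at mean rate $\lambda(1-\alpha)-d$. So the products accumulate at mean rate $\delta\lambda\alpha+2\gamma d$. Collecting terms,
\[
  \Var R/\gamma=pT-pH+\delta\,\E I\,\E Q+S+\lambda\bigl[(1-\tau)(1-2p)-b(1-\alpha)\bigr].
\]
The last bracket is at most one. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Lemmas~\ref{lem:key} and~\ref{lem:moments}(c) give $H\le11\lambda+\frac52\theta\E Q$. Hence the right side of Lemma~\ref{lem:moments}(a) is at most
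\[
  M:=\lambda(1+b)(b+p)+\frac{\theta p}{\gamma}\Bigl(11\lambda+\frac52\,\theta\E Q\Bigr).
\]
Lemma~\ref{lem:moments}(b) gives $\theta C\ge-\lambda\omega$.

\noindent\emph{(i)} We have $\theta\E Q=\lambda(1-\beta)\omega\le\lambda\omega$. Lemma~\ref{lem:moments}(a) thus yields
\[
  \delta\,\E I\,\E F\,(b\omega+p)\le\lambda\Bigl[(1+b)(b+p)+pb\omega+\frac{11\theta p}{\gamma}+\frac{5\theta p\omega}{2\gamma}\Bigr].
\]
Divide by $b\omega+p$, which is at least each of $b+p$, $b\omega$, and $p$. We obtain $\delta\,\E I\,\E F\le\lambda\kappa_1$. By~\eqref{eq:account}, the left side equals $\lambda^2(p-\alpha)(\ab-\alpha)/(\theta p)$. Positivity follows from Lemma~\ref{lem:account}.

\noindent\emph{(ii)} Since $\E Q=\lambda\W$ and $\theta\E F=\lambda(1-\beta)$,
\[
  \alpha-\frac{p}{1+\theta\W}=\frac{\theta}{\lambda}\cdot\frac{pT}{\lambda(1+\theta\W)} .
\]
It suffices to show that $|pT|\le\kappa_2\lambda(1+\theta\W)$. Let $m:=2+b+1/b+11\theta/\delta$. Dividing Lemma~\ref{lem:moments}(a) by $b$ gives
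\begin{equation}\label{eq:Cupper}
  \theta pC+\delta\,\E I\,\E Q+S\le M/b\le m\lambda(1+\theta\W).
\end{equation}
By Lemma~\ref{lem:moments}(c), Lemma~\ref{lem:key}, and~\eqref{eq:Cupper},
\[
  pT\le20\lambda+5\theta\E Q+\theta pC\le(20+m)\lambda(1+\theta\W).
\]

For the lower bound, insert $H\ge(T-\theta C)/2$ into Lemma~\ref{lem:moments}(d). Then use~\eqref{eq:Cupper} and $\theta C\ge-\lambda\omega$ to get
\begin{equation}\label{eq:varR}
  0\le\frac{\Var R}{\gamma}\le\frac{pT}{2}+\frac Mb-\frac{\theta pC}{2}+\lambda
  \le\frac{pT}{2}+\frac Mb+\frac{\lambda\omega}{2}+\lambda .
\end{equation}
Suppose $T<0$. Then $\beta\omega<1$, so $\theta\W=(1-\beta)\omega>\omega-1$. Hence~\eqref{eq:varR} gives $-pT\le(2m+3)\lambda(1+\theta\W)$. Both $20+m$ and $2m+3$ are at most $\kappa_2$.

\noindent\emph{(iii)} The right side of~\eqref{eq:quad} is at most $\theta p(1+b)/\lambda\le\varepsilon$. For $a\in\{\alpha,\alpha^*\}$, the number $x:=\min\{p,\ab\}-a$ is therefore positive and satisfies $x(x+|p-\ab|)\le\varepsilon$. So both values of $x$ lie between $0$ and $\min\{\sqrt\varepsilon,\varepsilon/|p-\ab|\}$, and the claim follows. \qed

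\section{Proofs from Section~\ref{sec:sharp}}

\subsection{A Transform Identity}

For $s>0$, let $u_\gamma:=\gamma/(\gamma+s)$, $u_\delta:=\delta/(\delta+s)$, and $u:=u_\gamma(1-p+pu_\delta)$. Define
\[
  \Xi_s:=u^F\,u_\gamma^{\,L+V_a+V_p}\,u_\delta^{\,V_a+Z}.
\]
A contact leaves $\Xi_s$ unchanged in mean. Requests contribute $\lambda(u-1)$ to $\G\Xi_s/\Xi_s$, and each slot that is not idle contributes $s$. Lapses contribute $\theta F(u_\gamma/u-1)=\theta Fps/(\delta+(1-p)s)$. Multiplying~\eqref{eq:bar} by $\delta/(\lambda s)$ gives
\begin{equation}\label{eq:transform}
  k(s)\,\E\Xi_s+\frac{\delta}{\lambda}\,\E[I\Xi_s]
  =\frac{\theta p}{\lambda}\cdot\frac{\delta}{\delta+(1-p)s}\,\E[F\Xi_s],
\end{equation}
where $k(s):=\delta(1-u)/s-(\ab+b)$.

The function $u$ is the Laplace transform of an offer time followed, with probability $p$, by an enrollment time. This variable has mean $(b+p)/\delta$, second moment $2\sigma/\delta^2$, and a finite third moment. Hence
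\begin{equation}\label{eq:k}
  k(s)\ge p-\ab-\sigma s/\delta ,
\end{equation}
and the two sides differ by $O(s^2)$ as $s\to0$.

\subsection{Proof of Theorem~\ref{thm:over}}

We prove part~(iii) first, because part~(ii) uses it.

\noindent\emph{(iii)} Every factor of $\Xi_s$ decreases in $s$. Keeping only the derivative of $(1-p+pu_\delta)^F$ and applying~\eqref{eq:transform},
\[
  -\frac{d}{ds}\E\Xi_s\ge\frac{p\delta\,\E[F\Xi_s]}{(\delta+s)(\delta+(1-p)s)}\ge\frac{n\,k(s)}{\delta+s}\,\E\Xi_s .
\]
Let $s_0:=\delta\Delta/\sigma\le\delta$. Integrating over $(0,s_0]$ with~\eqref{eq:k} gives $\E\Xi_{s_0}\le\exp(-n\Delta^2/(4\sigma))$. When $I>0$ the list is empty, so
\[
  \Xi_{s_0}\ge\exp\bigl(-Ks_0(1/\gamma+1/\delta)\bigr)=\exp\bigl(-K(1+b)\Delta/\sigma\bigr).
\]
Since $K=n(\ab+b)\theta/\delta$, the hypothesis gives $K(1+b)\le n\Delta/8$. Markov's inequality yields $\Prob(I>0)\le\exp(-n\Delta^2/(8\sigma))$. Finally, $\ab-\alpha=\delta\E I/\lambda\le(\ab+b)\Prob(I>0)$.

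\medskip
\noindent\emph{Concentration.} For parts~(i) and~(ii), choose the time unit so that $\delta=1$. Then $\gamma$ is fixed, $\theta$ is bounded, $n\to\infty$, and $R=O(\lambda)$ in every state. Put
\[
  \bar\beta:=\ab/p,\qquad \bar F:=n(1-\bar\beta),\qquad \bar Q:=\bar F/\bar\beta .
\]
Theorem~\ref{thm:main} gives $\beta=\bar\beta+O(1/n)$ and $1/(1+\theta\W)=\bar\beta+O(1/n)$. Hence $\theta\W\to p/\ab-1$, and
\[
  \E F=\bar F+O(1),\qquad \E Q=\bar Q+O(1),\qquad \omega=O(1).
\]
From the proof of Theorem~\ref{thm:main}(ii), $M$ and $T$ are $O(\lambda)$. Now~\eqref{eq:Cupper}, Lemma~\ref{lem:moments}(b), and~\eqref{eq:varR} give
\begin{equation}\label{eq:conc}
  \Var F=O(n),\qquad \E[RD^2/Q]=O(\lambda),\qquad \Var R=O(\lambda).
\end{equation}
By Cauchy--Schwarz and~\eqref{eq:levels}, $\E[R|D|]\le(\E[RD^2/Q]\,\E[RQ])^{1/2}=O(\lambda\sqrt n)$. Since $Q-\E Q=\omega(F-\E F-D)$, we get $\E[R\,|Q-\E Q|]=O(\lambda\sqrt n)$. Applying~\eqref{eq:level} to $g(x)=|x^+-\E Q|$ removes the weight $R$:
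\begin{equation}\label{eq:concQ}
  \E|Q-\bar Q|=O(\sqrt n).
\end{equation}

\medskip
\noindent\emph{(i)} Fix $t>0$ and let $s:=t/\W$. Give each family a second independent exponential clock, of rate $s$, that has no effect on the dynamics. Let $F_s$ count the listed families whose second clock has not rung, and let $f_s:=F_s/Q$. The enlarged chain has the same return times to the empty state, so it is positive recurrent. As in Lemma~\ref{lem:account},
\begin{equation}\label{eq:marker}
  1-\E[e^{-sw}]=s\,\E F_s/\lambda=t\,\E F_s/\E Q .
\end{equation}

Let $j:=\lceil\E Q/2\rceil$ and $g:=F_s/\max\{Q,j\}$. On $\{Q>j\}$, a draw leaves $g$ unchanged in mean, so
\[
  \G g=\frac{\lambda(1-f_s)}{Q+1}-sf_s .
\]
On $\{Q\le j\}$ we have $|\G g|\le(\lambda+R)/j+s$. By~\eqref{eq:level}, $\E[R;\,Q\le j]\le\lambda\Prob(Q\le j)$. Multiplying $\E[\G g]=0$ by $\W$ therefore gives
\[
  \Bigl|\,\E\Bigl[\frac{\E Q}{Q+1}(1-f_s)-tf_s;\ Q>j\Bigr]\Bigr|\le(4+t)\,\Prob(Q\le j).
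\]
By~\eqref{eq:concQ}, the right side tends to zero and $\E Q/(Q+1)\to1$ in probability. This ratio is at most $2$ on $\{Q>j\}$, so $\E f_s\to1/(1+t)$. Since $|F_s-f_s\E Q|\le|Q-\E Q|$, equation~\eqref{eq:marker} yields $\E[e^{-tw/\W}]\to1/(1+t)$. The continuity theorem for Laplace transforms completes the proof of~(i).

\medskip
\noindent\emph{(ii)} It suffices to prove $\ab-\alpha=o(1/n)$. Indeed, \eqref{eq:quad} gives $\ab-\alpha^*\sim\ab(\ab+b)/(n\Delta)$, and~\eqref{eq:mueff} gives $\W/\widehat{\W}(\alpha)=\theta\W\cdot n(\ab-\alpha)/(\alpha+b)$.

Part~(iii) covers the classrooms in the sequence whose $\theta$ is below a fixed threshold. We may therefore assume that $\theta$ lies in a compact subset of $(0,\infty)$. Then $\lambda$ and $K$ have exact order $n$, and by~\eqref{eq:account} we must show that $\E I\to0$. We establish a drift inequality in every state and then cut it off near the equilibrium.

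\emph{Step 1: a drift inequality.} Write $a:=F-\bar F$, $\bar D:=F-\bar\beta Q$, and $\rho:=R-\lambda$. Then $Q-\bar Q=(a-\bar D)/\bar\beta$. By~\eqref{eq:Y}, the function
\[
  y:=(p+b/\bar\beta)\,a-(b/\bar\beta)\,\bar D-(1+b)I-\rho/\gamma
\]
differs from $Y$ by a constant, so $\G y=-\theta pa+I$. Using $aI=-\bar FI$ and $\bar DI=0$,
\begin{align*}
  y\,\G y&\le-\theta p^2a^2+\frac{\theta pb}{\bar\beta}\,a\bar D+\frac{\theta p}{\gamma}\,a\rho-b\rho I-p\bar FI,\\
  \bar D\,\G\bar D&=-\theta a\bar D-R\bar D^2/Q,\qquad\quad I\,\G I=\rho I .
\end{align*}
By~\eqref{eq:GFQ}, \eqref{eq:psi}, and $\G X=-\rho$,
\[
  \G(FQ-2\bar FX+\Psi)\le-2a\rho+O(n+Q).
\]
Define
\[
  J:=y^2+\frac{pb}{\bar\beta}\,\bar D^2+bI^2+\frac{\theta p}{\gamma}\,(FQ-2\bar FX+\Psi).
\]
The terms in $a\bar D$, $a\rho$, and $\rho I$ cancel in $\G J$. The jumps of $y$, $\bar D$, and $I$ are bounded, and the total jump rate is $O(n+Q)$. So there are constants $c_3,c_4>0$, independent of $n$, such that
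\begin{equation}\label{eq:GJ}
  \G J\le c_3(n+Q)-c_4\bigl(a^2+R\bar D^2/Q+nI\bigr).
\end{equation}

\emph{Step 2: behavior near the equilibrium.} Let $x:=(F-\bar F,\ Q-\bar Q,\ R-\lambda)$, and consider the ball $|x|\le2n^{3/4}$ for large $n$. On this ball $F$, $L$, $Q$, and $R$ have exact order $n$, so $I=0$. Since $n(\bar Q-\bar F)=\bar F\bar Q\le\bar Q^2$, inequality~\eqref{eq:region} fails there, and $\Psi=\Psi_1$.

Let $\mathcal H_i$ be the $i$th harmonic number. The first binomial sum in the proof of Lemma~\ref{lem:key} gives $\sum_{k\ge1}P_k=L/(F+1)$. Moreover $\sum_{k\ge1}P_k/k=\mathcal H_Q-\mathcal H_F$: both sides equal $\mathcal H_L$ at $F=0$, and both change by $-L/((F+1)(Q+1))$ when $F$ increases by one. Thus
\[
  \Psi_1=n^2\Bigl[\frac{L}{F+1}-2(\mathcal H_Q-\mathcal H_F)+\frac LQ\Bigr].
\]
Extend $\mathcal H$ smoothly by the digamma function, and regard $\Psi_1$ as a function of $(F,Q)$. On the ball its Hessian is $O(1)$, and
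\[
  \partial_F\Psi_1=-\frac{n^2L^2}{F^2Q}+O(1),\qquad \partial_Q\Psi_1=\frac{n^2L^2}{FQ^2}+O(1).
\]
At $x=0$ these derivatives equal $-\bar Q+O(1)$ and $\bar F+O(1)$. Up to $O(1)$, they cancel the gradient of $FQ-2\bar FQ$. So on the ball, $J$ is a smooth function of $x$ with Hessian $O(1)$ and with gradient $O(1)$ at the origin.

By~\eqref{eq:GR}, the drift of $x$ on the ball is
\[
  \G x=\bigl(\lambda-\theta F-Rf,\ \ \lambda-R,\ \ \gamma K-(1+\gamma pf)R\bigr).
\]
This expression vanishes at $x=0$ and has bounded derivatives, so $|\G x|=O(|x|)$. Finally, taking expectations in~\eqref{eq:GJ} gives $\E[a^2+R\bar D^2/Q]=O(n)$. Since $R/Q$ is bounded away from zero on the ball, this and~\eqref{eq:conc} imply
\begin{equation}\label{eq:ball}
  \E\bigl[\,|x|^2;\ |x|\le n^{3/4}\bigr]=O(n).
\end{equation}

\emph{Step 3: the cutoff.} Consider the radii $r=8^in^{2/3}$, $i\ge0$, with $4r\le n^{3/4}$. The annuli $B_r:=\{r/2\le|x|<4r\}$ are disjoint, and their number tends to infinity. By~\eqref{eq:ball}, one of them satisfies $r^2\,\Prob(B_r)=o(n)$. Fix this $r$.

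Take a smooth function $\chi$ on $\mathbb R^3$ that is $0$ on the unit ball and $1$ outside the ball of radius $2$. Let $\tilde J:=\chi(x/r)(J-J_0)$, where $J_0$ is the value of the smooth extension of $J$ at $x=0$. The jumps of $x$ are bounded. For large $n$, therefore, $\G\tilde J=0$ on $\{|x|<r/2\}$ and $\G\tilde J=\G J$ on $\{|x|\ge4r\}$.

By Step~2, $\tilde J$ has gradient $O(r)$ and Hessian $O(1)$ on $\{|x|\le5r\}$. Taylor's formula gives $\G\tilde J=O(r^2+n)=O(r^2)$ on $B_r$. Also, $I>0$ implies $Q=0$, and hence $|x|\ge4r$. Applying~\eqref{eq:bar} to $\tilde J$ and using~\eqref{eq:GJ},
\[
  c_4\,n\,\E I\le O(r^2)\,\Prob(B_r)+c_3\,\E\bigl[n+Q;\ |x|\ge4r\bigr].
\]
By~\eqref{eq:conc} and~\eqref{eq:concQ}, $\E|x|=O(\sqrt n)$. The last expectation is thus at most
\[
  (n+\bar Q)\,\Prob(|x|\ge4r)+\E|Q-\bar Q|=o(n).
\]
Hence $\E I\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:critical}}

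Let $\xi:=\theta pF/(\lambda\eta)$ and $\iota:=(\ab-\alpha)/\eta$. By~\eqref{eq:account}, $\E\xi=(p-\alpha)/\eta$ and $\iota=\delta\E I/(\lambda\eta)$. The difference $\E\xi-\iota$ tends to $z$, and the product $\iota\,\E\xi$ is bounded by Theorem~\ref{thm:main}(i). So both quantities are bounded. Every subsequence therefore has a further subsequence along which $\iota\to\iota_\infty$ and $\xi$ converges in distribution to a finite variable $\xi_\infty\ge0$. It suffices to show that $\iota_\infty=h(z)$.

Since $1-\beta=O(\sqrt\theta)$, Theorem~\ref{thm:main}(ii) gives $1+\theta\W=1/\beta+O(\theta)$. Consequently,
\[
  \E L=n\bigl(\theta\W-(1-\beta)\bigr)=n\Bigl(\frac{(1-\beta)^2}{\beta}+O(\theta)\Bigr)=O(1).
\]

Fix $t>0$ and take $s:=t\delta\eta/\sigma$, so that $s\to0$. As $-\log u\sim s(b+p)/\delta$, the definition of $\eta$ gives $u^F=e^{-t'\xi}$ for a deterministic $t'\to t$. The other factors of $\Xi_s$ lie in $(0,1]$ and tend to one in probability, because $\E L$ and $K$ are bounded. Let $\psi(t):=\E[e^{-t\xi_\infty}]$. Bounded convergence gives
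\[
  \E\Xi_s\to\psi(t),\qquad \E[\xi\,\Xi_s]\to-\psi'(t).
\]
Moreover, $\Xi_s\to1$ uniformly on $\{I>0\}$, and $k(s)/\eta\to z-t$ by~\eqref{eq:k} and the error estimate after it. Dividing~\eqref{eq:transform} by $\eta$ and passing to the limit,
\[
  (z-t)\psi(t)+\iota_\infty=-\psi'(t),\qquad t>0 .
\]
Multiply by $e^{zt-t^2/2}$ and integrate over $(0,\infty)$. Since $\psi$ is bounded and $\psi(0+)=1$,
\[
  1=\iota_\infty\int_0^\infty e^{zt-t^2/2}\,dt=\iota_\infty\,\frac{\Phi(z)}{\varphi(z)} .
\]
Thus $\iota_\infty=h(z)$. The second limit follows from $(p-\ab)/\eta\to z$. \qed

\end{document}
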